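\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{rem}{Remark}
\title{The price of the Haar reduction in multi-level monotonicity testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Golubev and Pouet test monotonicity of a function in white Gaussian noise by testing that its Haar coefficients are nonnegative. We compute the cost of this reduction and show how far it can be lowered by changing the orthonormal system. The alternatives have smoothness $s\in(0,1]$ in $L_p$ and are separated from the nondecreasing functions in $L_p$. For $p<\infty$, any test that keeps its level whenever the Haar coefficients are nonnegative misses the minimax separation rate by a power of the noise level. For instance, for $s=1$, $p=2$ the exponent is $1/2$ instead of $2/3$. No system of functions of bounded variation does better. We construct rough orthonormal bases in which nondecreasing functions still have nonnegative coefficients and which recover the minimax exponent. We also find the best exponent for systems of any given $L_1$-regularity in $(0,1]$. For $p=\infty$, we determine the exact logarithmic loss of the Haar reduction and show that an adaptive test in the new bases loses only a constant.
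\end{abstract}

\section{Introduction}

Non-parametric monotonicity testing is usually studied in a regression model or in its idealized version
\[
Y(t)=f(t)+\sigma n(t),\quad t\in[0,1],
\]
where $f\in L_2(0,1)$ is unknown, $n(\cdot)$ is a standard white Gaussian noise, and $\sigma$ is known. The null hypothesis is that $f$ belongs to the cone $\mathcal M$ of nondecreasing functions.

The standard rate-optimal tests examine the data in many overlapping windows; see D\"umbgen and Spokoiny \cite{DS}, Baraud, Huet, and Laurent \cite{BHL}, Akakpo, Balabdaoui, and Durot \cite{ABD}, and Chetverikov \cite{C}. These papers measure the departure from monotonicity in a uniform sense. For $L_p$-distances and H\"older classes, Juditsky and Nemirovski \cite{JN} showed that testing is, up to a logarithmic factor, as hard as estimating $f$.

Overlapping windows produce dependent statistics. Golubev and Pouet \cite{GP} keep only the dyadic windows and replace the hypothesis $f\in\mathcal M$ by the hypothesis that all Haar coefficients of $f$ are nonnegative. The empirical coefficients are independent, and this leads to multi-level Bayes and MAP tests with explicit limit laws. Their power is studied in \cite{GP} in terms of the size of a single negative coefficient. The two null hypotheses coincide on $C^1[0,1]$, so one may expect that the reduction costs little.

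In this paper, we measure the power in terms of the distance from $f$ to $\mathcal M$, and then the cost is large. To see why, let $g$ be equal to $-A$ on $[0,1/4)$, to $A$ on $[1/4,1/2)$, and to $0$ on $[1/2,1]$. Its Haar coefficients are nonnegative, although it falls by $A$ at $t=1/2$. Smoothing the jumps over a width $\eta$ gives a function $f$ with
\[
\|f'\|_2^2\asymp A^2/\eta,\qquad \|f-g\|_2^2\asymp A^2\eta .
\]
For $\eta=\sigma$ and $A=c\sigma^{1/2}$, this function lies in the unit Sobolev ball and cannot be reliably distinguished from $g$. Its distance to $\mathcal M$ is of order $\sigma^{1/2}$, whereas a distance of order $\sigma^{2/3}$ is detectable.

The usual remedy for artifacts at dyadic points is to add translates of the basis, as in Coifman and Donoho \cite{CD}, but this destroys independence. We ask what can be achieved if independence is kept, i.e., if the Haar system is replaced by an arbitrary orthonormal system. It turns out that no system of bounded variation improves on Haar's, whereas some rougher systems remove the loss in the exponent. We call them \emph{interlaced Haar bases}.

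Denote
\[
\vartheta_*=\frac{2s}{2s+1},\qquad s_0=(s-1/p)_+,\qquad \bar\sigma=\sigma\sqrt{\log(1/\sigma)}.
\]
For the $L_p$-distance and alternatives of smoothness $s\in(0,1]$ in $L_p$, as defined in Section \ref{s2}, we obtain the following separation rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Null hypothesis & $1\le p<\infty$ & $p=\infty$\\ \hline
$f\in\mathcal M$ & $\sigma^{\vartheta_*+o(1)}$ & $\bar\sigma^{\vartheta_*}$\\
Haar coefficients $\ge0$ & $\sigma^{2s_0/(2s_0+1)}$ & $\bar\sigma^{\vartheta_*}[\log(1/\sigma)]^{1/(2s+1)}$\\
interlaced coefficients $\ge0$ & $\sigma^{\vartheta_*+o(1)}$ & $\bar\sigma^{\vartheta_*}$
\end{tabular}
\end{center}
In the last row, one basis serves for all $s>1/p$, while for $s\le1/p$ the basis depends on $sp$. The main result, Corollary \ref{cor}, interpolates between the last two rows. For $p<\infty$ it gives the best exponent as a function of the $L_1$-regularity of the system, with a threshold at $sp/(sp+1)$.

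The first row is a benchmark and follows from known arguments. To our knowledge, the other two rows and the trade-off are new. Haar-type bases on self-similar tiles go back to Gr\"ochenig and Madych \cite{GM}; see also \cite{GH}. Away from the endpoints our tiles are of this kind. What we add is a choice of tiles that preserves monotonicity and lets the signs of the coefficients control the distance to $\mathcal M$.

\section{Testing with a given orthonormal system}\label{s2}

\subsection{Separation rates}

Throughout, $0<s\le1$, $1\le p\le\infty$, and the error probabilities $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. All rate bounds are stated for sufficiently small $\sigma$. The positive constants $c,C$ may depend on the fixed parameters and on the orthonormal system, but not on $\sigma$ or $f$. We write $[x]_\pm=\max(\pm x,0)$.

Let $d_p(f)$ be the infimum of $\|f-g\|_p$ over all nondecreasing $g$ on $(0,1)$. The alternatives are taken from the class
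\[
\mathcal F^s_p=\Bigl\{f\in L_2(0,1):\ \bigl\|[f(\cdot)-f(\cdot+h)]_+\bigr\|_{L_p(0,1-h)}\le h^s,\ \ 0<h<1\Bigr\}.
\]
Only the decrease of $f$ is restricted. So $\mathcal F_p^s$ contains the usual Nikolskii ball (the H\"older ball if $p=\infty$) and is stable under adding nondecreasing functions. Other radii are obtained by rescaling.

For a set $\mathcal N\subset L_2(0,1)$, consider testing
\[
\mathbf H_0:\ f\in\mathcal N\qquad\text{vs.}\qquad \mathbf H_1:\ f\in\mathcal F^s_p,\ \ d_p(f)\ge\rho .
\]
The separation rate $\rho^s_p(\sigma,\mathcal N)$ is the infimum of those $\rho$ for which some test, possibly randomized, has type I error probability at most $\alpha$ on $\mathbf H_0$ and type II error probability at most $\beta$ on $\mathbf H_1$.

\begin{proposition}\label{p1}
For any $\epsilon>0$,
\[
\rho^s_p(\sigma,\mathcal M)\ge c\sigma^{\vartheta_*+\epsilon}\qquad\text{and}\qquad \rho^s_\infty(\sigma,\mathcal M)\ge c\bar\sigma^{\vartheta_*}.
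\]
\end{proposition}
The first bound uses the moment matching of \cite{LNS,JN}, and the second uses the standard mixture of single bumps \cite{IS,DS}. Short proofs for our classes are given in the Appendix.

\subsection{A lower bound for all systems}

Let $\Psi$ be an orthonormal system in $L_2(0,1)$ with at least two elements. The statistics $\langle Y,\psi\rangle$, $\psi\in\Psi$, are independent. Define the orthant
\[
\mathcal O_\Psi=\{f:\ \langle f,\psi\rangle\ge0\ \text{ for all }\psi\in\Psi\}.
\]
\begin{definition}
The system $\Psi$ is called order-preserving if $\mathcal M\subset\mathcal O_\Psi$.
\end{definition}
The Haar system, with each function negative on the left half of its support, is an example. Its orthant is denoted by $\mathcal O_{\rm Haar}$.

Suppose that a test is a nonincreasing function of the sequence of empirical coefficients. Then its rejection probability over $\mathcal O_\Psi$ is maximal at $f=0$. So, if it has level $\alpha$ at $f=0$, it is subject to any lower bound for $\rho^s_p(\sigma,\mathcal O_\Psi)$. The Bayes, MAP, and adaptive tests of \cite{GP} are all of this form.

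\begin{definition}
A function $\psi$ has regularity $\lambda\in(0,1]$ if it is bounded and its extension by zero satisfies
\[
\int_{\mathbb R}|\psi(t+h)-\psi(t)|\,dt\le C_\psi h^\lambda,\quad h>0.
\]
A system has regularity $\lambda$ if each of its elements does.
\end{definition}
No uniformity of $C_\psi$ is required. Regularity $\lambda$ implies any smaller regularity, and regularity $1$ means bounded variation. Denote
\[
\vartheta(\lambda)=\frac{2(s-\lambda/p)_+}{2(s-\lambda/p)_++\lambda},\qquad \lambda_*=\frac{s}{s+1/p}.
\]
Notice that $\vartheta(\lambda)-\vartheta_*$ has the sign of $\lambda_*-\lambda$.

\begin{theorem}\label{t1}
For any order-preserving system $\Psi$ of regularity $\lambda$,
\[
\rho^s_p(\sigma,\mathcal O_\Psi)\ge c\sigma^{\vartheta(\lambda)}.
\]
\end{theorem}

If $p<\infty$, then $\lambda_*<1$, and so every order-preserving system of bounded variation has an exponent smaller than $\vartheta_*$. If $s\le1/p$, its separation rate does not even tend to zero.

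\subsection{The Haar system and the uniform distance}

For $p=\infty$ we have $\lambda_*=1$, so the Haar system lies exactly at the threshold. It still loses an unbounded factor, even for Lipschitz alternatives. The reason is that about $\log(1/\sigma)$ small falls, hidden at dyadic points of different levels, can add up to one large fall.

\begin{theorem}\label{t2}
\[
\rho^s_\infty(\sigma,\mathcal O_{\rm Haar})\asymp\sigma^{2s/(2s+1)}\bigl[\log(1/\sigma)\bigr]^{(s+1)/(2s+1)} .
\]
\end{theorem}

\begin{rem}
The alternatives used for the lower bounds in Theorems \ref{t1} and \ref{t2} belong to the usual two-sided Nikolskii and H\"older balls. So the loss is not due to the one-sided definition of $\mathcal F^s_p$.
\end{rem}

\section{Multi-level testing in interlaced bases}

\subsection{Interlaced Haar bases}

Two neighboring dyadic intervals meet at one point, and no finer Haar function compares the values of $f$ on its two sides. The idea of our construction is to let neighboring cells interlace. A fall that escapes the coefficients must then occur at many places, and smoothness in $L_p$ limits how often this can happen.

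Fix integers $N\ge1$ and $b\ge2N$. The indices of level $j\ge0$ are $0,\dots,b^j-1$. Let
\[
R_k=\{b(k+1)-N+2i:\ i=0,\dots,N-1\}.
\]
The sets $R_k$ and $R_k+1$ alternate and fill a \emph{zone} of $2N$ consecutive integers. Different zones are disjoint.

With an index $k$ of level $j$ we associate its \emph{family} $\mathcal D_{j,k}$. It is obtained from $\{bk,\dots,bk+b-1\}$ by replacing
\begin{itemize}
\item the last $N$ elements by $R_k$, unless $k=b^j-1$;
\item the first $N$ elements by $R_{k-1}+1$, unless $k=0$.
\end{itemize}
The families have $b$ elements each and partition the indices of level $j+1$. For $0\le k\le b^j-2$, the set $R_k$ consists of the $N$ largest elements of $\mathcal D_{j,k}$, and $R_k+1$ consists of the $N$ smallest elements of $\mathcal D_{j,k+1}$.

For example, if $b=4$ and $N=2$, a typical family is
\[
\{4k-1,\ 4k+1,\ 4k+2,\ 4k+4\}.
\]
In other words, we cut the indices into blocks of four and exchange the two indices adjacent to each cut.

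The elements of $\mathcal D_{j,k}$ are called the children of $(j,k)$. For $J\ge j$, let $T^J_{j,k}$ be the union of the intervals $[rb^{-J},(r+1)b^{-J})$ over all descendants $r$ of $(j,k)$ at level $J$. Let $\mathcal G_j=\{k:1\le k\le b^j-3\}$.

\begin{proposition}\label{p2}
As $J\to\infty$, the indicator of $T^J_{j,k}$ converges in $L_1$ to the indicator of a set $T_{j,k}$ of measure $b^{-j}$. This indicator has regularity $1-\log_b(2N-1)$. Up to null sets,
\begin{enumerate}
\item[(a)] the sets $T_{j,k}$ of level $j$ partition $[0,1]$, and $T_{j,k}=\bigcup_{r\in\mathcal D_{j,k}}T_{j+1,r}$;
\item[(b)] $T_{j,k}\subset[(k-\frac12)b^{-j},(k+\frac32)b^{-j}]$;
\item[(c)] $T_{j,k+1}=T_{j,k}+b^{-j}$ for $k\in\mathcal G_j$.
\end{enumerate}
\end{proposition}

We call $T_{j,k}$ a tile. In each family $r_1<\dots<r_b$ we take the Helmert contrasts
\[
\psi_{j,k,i}=\sqrt{\frac{b^{j+1}}{i(i+1)}}\,\sum_{l=1}^i\bigl(\mathbf 1_{T_{j+1,r_{i+1}}}-\mathbf 1_{T_{j+1,r_l}}\bigr),\quad i=1,\dots,b-1 .
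\]
These functions form the system $\Psi_{b,N}$, whose orthant is denoted by $\mathcal O_{b,N}$. The Haar system is $\Psi_{2,1}$.

The system is orthonormal by (a). The constant and the contrasts of levels below $j$ span the functions that are constant on the tiles of level $j$. By (b), such functions approximate any continuous function, and this gives completeness.

Next, denote
\[
m_j(k)=b^j\int_{T_{j,k}}f(t)\,dt,\qquad \Delta_j(k)=m_j(k+1)-m_j(k).
\]
By the definition of the contrasts,
\begin{equation}\label{sign}
\langle f,\psi_{j,k,i}\rangle\ge0\quad\text{if } m_{j+1}(\cdot)\text{ is nondecreasing on }\mathcal D_{j,k}.
\end{equation}
Define the averaging operator $(\mathcal Rx)(k)=N^{-1}\sum_{r\in R_k}x(r)$. Our tests are based on the identity
\begin{equation}\label{id}
\Delta_j=U_j+\mathcal R\Delta_{j+1},
\end{equation}
where, for $0\le k\le b^j-2$,
\[
U_j(k)=\biggl[\frac1N\sum_{r\in R_k}m_{j+1}(r)-m_j(k)\biggr]+\biggl[m_j(k+1)-\frac1N\sum_{r\in R_k}m_{j+1}(r+1)\biggr].
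\]

Since $m_j(k)$ is the average of $m_{j+1}$ over $\mathcal D_{j,k}$, both brackets are nonnegative when $m_{j+1}$ is nondecreasing. By \eqref{id}, $m_j$ is then nondecreasing too. The same argument applies to the means over the sets $T^J_{j,k}$. For $f\in\mathcal M$ these means are nondecreasing in $k$ at level $j=J$, and hence at all levels $j\le J$. Letting $J\to\infty$ and using \eqref{sign}, we obtain the following theorem.

\begin{theorem}\label{t3}
The system $\Psi_{b,N}$ is order-preserving and has regularity $1-\log_b(2N-1)$. Together with the constant $1$, it is an orthonormal basis of $L_2(0,1)$.
\end{theorem}

\subsection{Multi-level tests}

Iterating \eqref{id}, we get
\begin{equation}\label{iter}
\Delta_j=F_{j,l}+\mathcal R^l\Delta_{j+l},\qquad F_{j,l}=\sum_{i=0}^{l-1}\mathcal R^iU_{j+i},\quad F_{j,0}=0 .
\end{equation}
For the Haar system, the remainder in \eqref{iter} is a single fine-scale difference. In general, it is an average of $N^l$ such differences, and this is the source of the gain.

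Let $\hat F_{j,l}(k)$ be the functional $F_{j,l}(k)$ computed from $Y$ instead of $f$. Denote
\[
\kappa=1-\log_bN,\qquad s'=s-\frac\kappa p,\qquad \|x\|_{j,p}=\biggl[b^{-j}\sum_{k\in\mathcal G_j}|x(k)|^p\biggr]^{1/p},
\]
with the maximum over $\mathcal G_j$ for $p=\infty$. The norm is zero if $\mathcal G_j$ is empty.

\begin{proposition}\label{p3}
(a) $F_{j,l}(k)$ is a finite combination of the coefficients of $f$ in $\Psi_{b,N}$ with nonnegative weights, and
\[
\operatorname{Var}\hat F_{j,l}(k)\le4\sigma^2b^{j+\kappa l}.
\]
(b) For any $f\in\mathcal F^s_p$ and any integers $l_j\ge0$,
\begin{equation}\label{key}
d_p(f)\le(8b+1)\sum_{j\ge0}\Bigl\{\bigl\|[F_{j,l_j}]_-\bigr\|_{j,p}+b^{-js-l_js'}\Bigr\}.
\end{equation}
\end{proposition}

The depth $l_j$ has to balance the bias and the noise at level $j$. We do this in a form that will also be used in Section \ref{s4}.

\begin{lemma}\label{l1}
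Suppose $s'>0$, $u>0$, and $0<\varepsilon\le1/2$. Put $\tau=2s'/(2s'+u)$, and let $l_j$ be the smallest integer $l\ge0$ with $b^{-js-ls'}\le\varepsilon b^{(j+ul)/2}$. Then
\[
\mathcal E\stackrel{\rm def}{=}\sum_{j\ge0}\Bigl[b^{-js-l_js'}+\varepsilon b^{(j+ul_j)/2}\mathbf 1\{l_j\ge1\}\Bigr]\le C\varepsilon^{\min(\tau,\vartheta_*)},
\]
with an additional factor $\log(1/\varepsilon)$ if $\tau=\vartheta_*$. Moreover, $j+l_j\le C\log(1/\varepsilon)$ whenever $l_j\ge1$.
\end{lemma}
\begin{proof}
Define the real number $j_0$ by $b^{-j_0(s+1/2)}=\varepsilon$. For $j\ge j_0$ we have $l_j=0$, and these terms sum to at most $C\varepsilon^{\vartheta_*}$. For $j<j_0$, the two sides of the inequality defining $l_j$ are equal at $l^*=(j_0-j)(2s+1)/(2s'+u)$, and $l_j=\lceil l^*\rceil$. This proves the last claim. Their common value is
\[
(\varepsilon b^{j/2})^\tau(b^{-js})^{1-\tau}=\varepsilon^\tau b^{j(s+1/2)(\tau-\vartheta_*)},
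\]
and the $j$th term of $\mathcal E$ is at most $C$ times this value. It remains to sum a geometric progression that equals $\varepsilon^\tau$ at $j=0$ and $\varepsilon^{\vartheta_*}$ at $j=j_0$.
\end{proof}

Let $p<\infty$ and $\kappa<sp$. We apply the lemma with $\varepsilon=\sigma$ and $u=\kappa$, so that $\tau=\vartheta(\kappa)$. Put
\[
Z=\sum_j\bigl\|[\hat F_{j,l_j}]_-\bigr\|_{j,p},\qquad W=\sum_j\bigl\|\hat F_{j,l_j}-F_{j,l_j}\bigr\|_{j,p}.
\]
By Proposition \ref{p3}(a) and the Jensen inequality, $\mathbf EW\le w$, where $w=2(\mathbf E|\xi|^p)^{1/p}\mathcal E$ and $\xi$ is standard Gaussian. Our test rejects $\mathbf H_0$ if
\[
Z\ge w/\alpha .
\]

If $f\in\mathcal O_{b,N}$, then $F_{j,l}\ge0$ and $Z\le W$. So the test has level $\alpha$ by the Markov inequality. On the other hand, if $f\in\mathcal F^s_p$ and
\[
d_p(f)\ge(8b+1)(\mathcal E+w/\alpha+w/\beta),
\]
then \eqref{key} yields $Z\ge w/\alpha+w/\beta-W$. The type II error probability is therefore at most $\mathbf P\{W>w/\beta\}\le\beta$. This proves the next result.

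\begin{theorem}\label{t4}
If $p<\infty$ and $\kappa<sp$, then
\[
\rho^s_p(\sigma,\mathcal O_{b,N})\le C\sigma^{\min\{\vartheta(\kappa),\vartheta_*\}},
\]
with an additional factor $\log(1/\sigma)$ if $\kappa=\lambda_*$.
\end{theorem}

For $b=2N$ we have $\kappa=1/\log_2b$. So the bound is $C\sigma^{\vartheta_*}$ as soon as $\log_2b>1+1/(sp)$. In particular, $\Psi_{4,2}$ attains the minimax exponent for all $s>1/p$.

The regularity of $\Psi_{b,N}$ is close to $\kappa$ when $b$ is large. Hence Theorems \ref{t1} and \ref{t4} match.

\begin{cor}\label{cor}
Let $0<s\le1$, $1\le p<\infty$, and $0<\lambda\le1$. Then
\[
\sup_\Psi\ \liminf_{\sigma\to0}\frac{\log\rho^s_p(\sigma,\mathcal O_\Psi)}{\log\sigma}
=\min\biggl\{\frac{2(s-\lambda/p)_+}{2(s-\lambda/p)_++\lambda},\ \frac{2s}{2s+1}\biggr\},
\]
where the supremum is over all order-preserving orthonormal systems of regularity $\lambda$. For $\lambda=1$ it is attained by the Haar system, and
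\[
\rho^s_p(\sigma,\mathcal O_{\rm Haar})\asymp\sigma^{2s_0/(2s_0+1)} .
\]
\end{cor}
\begin{proof}
The lower bounds on the rates follow from Theorem \ref{t1}, Proposition \ref{p1}, and the inclusion $\mathcal M\subset\mathcal O_\Psi$. By \eqref{key} with all $l_j=0$, the distance $d_p$ is bounded on $\mathcal F^s_p$. So all rates are bounded, which settles the case $\lambda\ge sp$.

Suppose $\lambda<sp$, and let $N$ be the largest integer with $2N-1\le b^{1-\lambda}$. For large $b$ we have $2N\le b$, and $\Psi_{b,N}$ has regularity $\lambda$. Since $3N>b^{1-\lambda}$, we also have $\lambda\le\kappa\le\lambda+\log_b3$. Apply Theorem \ref{t4} and let $b\to\infty$. For the Haar system, apply it with $b=2$, $N=1$, and $\kappa=1>\lambda_*$.
\end{proof}

\begin{rem}
For $p<\infty$ and $\kappa<\lambda_*$ we determine the exponent of the rate, but not its logarithmic factors. We do not claim that the supremum is attained when $\lambda_*\le\lambda<1$. Smoothness $s>1$ is not treated.
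\end{rem}

\section{Adaptive multi-level tests}\label{s4}

The test in Theorem \ref{t4} depends on $s$ and $p$. We now fix $b,N$ and consider two tests that are free from these parameters.

The first one is the MAP test of \cite{GP} applied to the new coefficients. Let $\Phi$ be the standard Gaussian distribution function and $S(x)=1/\Phi(x)-1$. Level $j$ contains $n_j=(b-1)b^j$ coefficients. Let $\Pi$ be a probability distribution on the levels with $\log(1/\Pi_j)\le C(j+1)$; the adaptive prior of \cite{GP} is an example. The test rejects $\mathbf H_0$ if, for some $j,k,i$,
\begin{equation}\label{map}
\frac{\Pi_j}{n_j}\,S\biggl(\frac{\langle Y,\psi_{j,k,i}\rangle}{\sigma}\biggr)\ge\frac1{q},\qquad q=\log\frac1{1-\alpha}.
\end{equation}

The second test combines the coefficients before thresholding. It rejects $\mathbf H_0$ if, for some $j\ge0$, $l\ge1$, and $k\in\mathcal G_j$,
\begin{equation}\label{agg}
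\hat F_{j,l}(k)\le-2\sigma b^{(j+\kappa l)/2}z_{j,l},\qquad \Phi(-z_{j,l})=\alpha b^{-j}2^{-j-l-1}.
\end{equation}

\begin{theorem}\label{t5}
Both tests have level $\alpha$ on $\mathcal O_{b,N}$. Let $f\in\mathcal F^s_p$.
\begin{enumerate}
\item[(a)] If $p<\infty$ and $\kappa<sp$, then the type II error probability of \eqref{map} is at most $\beta$ whenever $d_p(f)\ge C\bar\sigma^{2s'/(2s'+1)}$.
\item[(b)] If $p\le\infty$ and $\kappa<\lambda_*$, then the type II error probability of \eqref{agg} is at most $\beta$ whenever $d_p(f)\ge C\bar\sigma^{2s/(2s+1)}$.
\end{enumerate}
\end{theorem}

For $p<\infty$ and $s>1/p$, part (a) shows that the original MAP test is optimal, up to a logarithmic factor, among all tests of level $\alpha$ on $\mathcal O_{\rm Haar}$. With $b=2N$ large, the same rule has an exponent arbitrarily close to $\vartheta_*$. So the polynomial loss is caused by the basis, and changing the basis is enough to make it arbitrarily small.

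For $p=\infty$, part (b) and Proposition \ref{p1} give, for any $N\ge2$ and $s\in(0,1]$,
\[
\rho^s_\infty(\sigma,\mathcal O_{b,N})\asymp\rho^s_\infty(\sigma,\mathcal M)\asymp\bar\sigma^{2s/(2s+1)} .
\]
Thus the logarithmic loss in Theorem \ref{t2} disappears.

\section{Appendix}

The total variation distance between the laws of $Y$ under $f$ and $g$ is at most $\|f-g\|_2/\sigma$. Hence we have the usual two-point bound
\begin{equation}\label{two}
g\in\mathcal N,\ \ f\in\mathcal F^s_p,\ \ \|f-g\|_2<(1-\alpha-\beta)\sigma\quad\Longrightarrow\quad\rho^s_p(\sigma,\mathcal N)\ge d_p(f).
\end{equation}

\subsection{Proof of Proposition \ref{p1}}

Let $\phi(t)=[\min(t,1-t)]_+$, so that $\|\phi\|_2^2=1/12$.

\medskip\noindent\textbf{I. The first bound.} Fix an integer $K\ge2$. Put $M=\lceil\sigma^{-2/(2s+1-1/K)}\rceil$, $a=M^{-s}/2$, and
\[
f_\zeta(t)=a\biggl[Mt+\sum_{i=0}^{M-1}\zeta_i\phi(Mt-i)\biggr],\quad\zeta_i\in[-1,2].
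\]
We have $f_\zeta(t)-f_\zeta(t+h)\le a\min(Mh,3/2)\le h^s$, so $f_\zeta\in\mathcal F^s_p$. If all $|\zeta_i|\le1$, then $f_\zeta\in\mathcal M$. Each $\zeta_i=2$ produces an interval of length $1/(2M)$ with slope $-aM$, which contributes at least $a/(16M)$ to $d_1(f_\zeta)$.

Let $\nu_0$ be the uniform distribution on equispaced points $-1=x_0<\dots<x_K=1$, and let $\ell_i$ be the Lagrange polynomials for these points. For small $\omega>0$,
\[
\nu_1=\nu_0+\omega\Bigl[\delta_2-\sum_i\ell_i(2)\delta_{x_i}\Bigr]
\]
is a probability distribution with the same first $K$ moments as $\nu_0$.

Draw the $\zeta_i$ independently from $\nu_0$ or from $\nu_1$. The sufficient statistics are $\mu\zeta_i+\xi_i$, where the $\xi_i$ are independent standard Gaussian and $\mu=a/(\sigma\sqrt{12M})\le M^{-1/(2K)}$. Denote their densities by $p_0$ and $p_1$. Since $\nu_0$ is centered, the Jensen inequality gives $p_0\ge e^{-\mu^2/2}\Phi'$. Hence, by the Hermite expansion,
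\[
\int\frac{(p_1-p_0)^2}{p_0}\le e^{\mu^2/2}\sum_{l>K}\frac{\mu^{2l}}{l!}\biggl[\int x^l\,d(\nu_1-\nu_0)\biggr]^2\le CM^{-1-1/K}.
\]
So the total variation distance between the two $M$-fold products tends to zero. Under $\nu_1$, with probability tending to one, at least $\omega M/2$ of the $\zeta_i$ equal $2$. In this case $d_p(f_\zeta)\ge d_1(f_\zeta)\ge\omega a/32$. It remains to take $K$ large.

\medskip\noindent\textbf{II. The second bound.} Put $M=\lceil\bar\sigma^{-2/(2s+1)}\rceil$ and $f_i(t)=M^{-s}\phi(Mt-i)$ for $0\le i<M$. These functions are orthogonal, belong to $\mathcal F^s_\infty$, and satisfy $d_\infty(f_i)\ge M^{-s}/4$. The $\chi^2$-divergence of their uniform mixture from pure noise is at most
\[
M^{-1}\exp(\|f_0\|_2^2/\sigma^2)\le M^{-1}\sigma^{-1/12}\to0 .
\]

\subsection{Proof of Theorem \ref{t1}}

The constants $\pm1$ belong to $\mathcal M$, so all elements of $\Psi$ have mean zero. Two nonzero nondecreasing functions with mean zero cannot be orthogonal, since
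\[
\langle g_1,g_2\rangle=\frac12\iint[g_1(x)-g_1(y)][g_2(x)-g_2(y)]\,dx\,dy>0 .
\]
Therefore some $\psi\in\Psi$ is not nondecreasing. The nondecreasing functions form a closed set in $L_1$, so $d_1(\psi)>0$.

By orthonormality, $A\psi\in\mathcal O_\Psi$ for any $A>0$. Since $\psi$ is bounded,
\begin{equation}\label{mod}
\|\psi(\cdot+h)-\psi\|_{L_v(\mathbb R)}\le Ch^{\lambda/v},\quad1\le v\le\infty .
\end{equation}
If $\lambda/p\ge s$, then $A\psi\in\mathcal F^s_p$ for a small constant $A$, and we apply \eqref{two} with $f=g=A\psi$.

Suppose $\lambda/p<s$, and let $\psi_\eta(t)=\eta^{-1}\int_0^\eta\psi(t+x)\,dx$. Then $\psi_\eta'=[\psi(\cdot+\eta)-\psi]/\eta$. By \eqref{mod}, we have $\|\psi_\eta-\psi\|_v\le C\eta^{\lambda/v}$ and
\[
\|\psi_\eta(\cdot+h)-\psi_\eta\|_{L_p(\mathbb R)}\le C\min\bigl(h^{\lambda/p},\,h\eta^{\lambda/p-1}\bigr)\le Ch^s\eta^{\lambda/p-s}.
\]
Choose $\eta$ and $A$ from
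\[
\eta^{s-\lambda/p+\lambda/2}=\sigma,\qquad A=c\eta^{s-\lambda/p}=c\sigma^{\vartheta(\lambda)} .
\]
For small $c$, the functions $f=A\psi_\eta$ and $g=A\psi$ satisfy the conditions of \eqref{two}. Finally, for small $\sigma$,
\[
d_p(f)\ge d_1(f)\ge A\bigl[d_1(\psi)-C\eta^\lambda\bigr]\ge Ad_1(\psi)/2 .
\]

\subsection{Proof of Theorem \ref{t2}}

\textbf{I. A lower bound.} Let
\[
K=\bigl\lfloor\tfrac13\log_8(1/\sigma)\bigr\rfloor,\qquad h=(\sigma^2/K)^{1/(2s+1)},\qquad a=ch^s .
\]
Then $8^{-K}\ge\sigma^{1/3}\ge\sqrt h$. Let $I_1=[0,1/2)$, and let $I_{i+1}$ be the second quarter of the right half of $I_i$. These intervals are dyadic. Denoting the left and right halves of $I_i$ by $I_i^-$ and $I_i^+$, put
\[
g=a\sum_{i=1}^K\bigl(\mathbf 1_{I_i^+}-\mathbf 1_{I_i^-}\bigr)\in\mathcal O_{\rm Haar},\qquad f(t)=\frac1h\int_0^hg(t+x)\,dx .
\]
On the real line, $g$ has $3K$ jumps. Each has size at most $2a$, and they are at least $|I_K^+|=2\cdot8^{-K}\ge2\sqrt h$ apart.

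If $0<y-x\le\sqrt h$, then $[x,y+h]$ contains at most one jump, and
\[
|f(x)-f(y)|\le2a\min\{1,(y-x)/h\}\le2c(y-x)^s .
\]
If $y-x>\sqrt h$, then $|f(x)-f(y)|\le2aK\le2c(y-x)^s$, because $Kh^{s/2}\to0$. Also,
\[
\|f-g\|_2^2\le12Ka^2h=12c^2\sigma^2 .
\]
So \eqref{two} applies for small $c$. The function $f$ equals $aK$ on a subinterval of $I_K^+$ and vanishes on $[1/2,1]$. Hence
\[
d_\infty(f)\ge aK/2=(c/2)\,\sigma^{2s/(2s+1)}K^{(s+1)/(2s+1)} .
\]

\medskip\noindent\textbf{II. An upper bound.} Choose $h=2^{-J}\asymp[\sigma^2/\log(1/\sigma)]^{1/(2s+1)}$, and let $m(r)$ be the mean of $f$ over $[rh,(r+1)h)$. For $0\le A<B<2^J$, split $\{A,\dots,B\}$ into at most $2J$ dyadic blocks $\{a_i,\dots,a_i'\}$ and put
\[
V_{A,B}=\sum_i[m(a_i')-m(a_i)].
\]
Each term is the inner product of $f$ with a step function that is supported on a dyadic interval, is nondecreasing there, and has mean zero. Such a function is a nonnegative combination of Haar functions. So $V_{A,B}\ge0$ on $\mathcal O_{\rm Haar}$.

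Let $f\in\mathcal F^s_\infty$. Then $m(r+1)-m(r)\ge-h^s$, and therefore
\begin{equation}\label{V}
V_{A,B}\le m(B)-m(A)+2Jh^s .
\end{equation}
Next, $f(x)-f(y)\le(y-x)^s$ for any Lebesgue points $x<y$. This is at most $4h^s$ if $y-x\le4h$. Otherwise, $A=\lfloor x/h\rfloor+1$ and $B=\lfloor y/h\rfloor-1$ satisfy $A<B$, $m(A)\ge f(x)-2h^s$, and $m(B)\le f(y)+2h^s$. Comparing $f$ with its running supremum over Lebesgue points, we get
\begin{equation}\label{drop}
d_\infty(f)\le\max_{A<B}[m(A)-m(B)]_++4h^s .
\end{equation}

We now use the standard duplication of a Gaussian observation; see, e.g., \cite{N}. With an auxiliary independent white noise $\tilde n$, the processes $Y^\pm=Y\pm\sigma\tilde n$ are independent. Each of them gives independent estimates of the $m(r)$ with standard deviation $v=\sigma\sqrt{2/h}$.

Choose the pair $(\hat A,\hat B)$ that maximizes the estimate of $m(A)-m(B)$ based on $Y^+$. Reject $\mathbf H_0$ if the estimate of $V_{\hat A,\hat B}$ based on $Y^-$ is at most $-2v\sqrt{J/\alpha}$. Given $Y^+$, this estimate is unbiased and has variance at most $4Jv^2$. So the test has level $\alpha$ on $\mathcal O_{\rm Haar}$ by the Chebyshev inequality.

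With probability at least $1-\beta/2$, all estimates of the $m(r)$ based on $Y^+$ have errors at most $Cv\sqrt J$. On this event, if $d_\infty(f)>4h^s$, we obtain from \eqref{V} and \eqref{drop}
\[
V_{\hat A,\hat B}\le-d_\infty(f)+C(Jh^s+v\sqrt J).
\]
By the Chebyshev inequality again, the type II error probability is at most $\beta$ when $d_\infty(f)$ exceeds a sufficiently large multiple of $Jh^s+v\sqrt J$. Both terms have the required order.

\subsection{Proof of Proposition \ref{p2}}

Fix $(j,k)$. Call two consecutive indices of level $J$ a \emph{cut} if exactly one of them descends from $(j,k)$. Let $B_J$ be the number of cuts, so that $B_j\le2$.

Two consecutive indices of level $J+1$ have different parents only if they lie in one zone $R_r\cup(R_r+1)$. Their parents are then $r$ and $r+1$, and the zone contains $2N-1$ such pairs. Hence
\[
B_J\le2(2N-1)^{J-j}.
\]

The sets $T^{J+1}_{j,k}$ and $T^J_{j,k}$ differ only within the zones corresponding to the cuts of level $J$. Each zone occupies a length $2Nb^{-J-1}\le b^{-J}$. Thus, with $\lambda=1-\log_b(2N-1)>0$,
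\[
|T^{J+1}_{j,k}\,\triangle\,T^J_{j,k}|\le B_Jb^{-J}\le2b^{-\lambda J}.
\]
So the indicators converge in $L_1$, and $|T_{j,k}\,\triangle\,T^J_{j,k}|\le Cb^{-\lambda J}$. For $b^{-J-1}<h\le b^{-J}$ and $J\ge j$, it follows that
\[
\|\mathbf 1_{T_{j,k}}(\cdot+h)-\mathbf 1_{T_{j,k}}\|_{L_1(\mathbb R)}\le2|T_{j,k}\,\triangle\,T^J_{j,k}|+(B_J+2)h\le Ch^\lambda .
\]
For $h>b^{-j}$ such a bound is trivial. This proves the regularity.

It suffices to check the remaining properties for the sets $T^J_{j,k}$ and pass to the limit. Their measure is $b^{-j}$, and (a) holds by construction. Next,
\begin{equation}\label{range}
bk-N+1\le r\le bk+b+N-2\quad\text{for }r\in\mathcal D_{j,k}.
\end{equation}
So $T^J_{j,k}$ extends beyond $[kb^{-j},(k+1)b^{-j}]$ on either side by at most $(N-1)\sum_{i>j}b^{-i}<b^{-j}/2$. This gives (b).

Finally, if $1\le k\le b^j-2$, then $\mathcal D_{j,k}-bk$ does not depend on $j,k$, and by \eqref{range}
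\begin{equation}\label{inner}
\mathcal D_{j,k}\subset\{2,\dots,b^{j+1}-3\}.
\end{equation}
By induction, the descendants of such a $k$ at level $J$ form a set $b^{J-j}k+\mathcal D$, where $\mathcal D$ does not depend on $k$. This proves (c).

\subsection{Proof of Proposition \ref{p3}}

\textbf{I. Weights and variance.} We have $U_j(k)=\langle f,u_{j,k}\rangle$, where
\[
u_{j,k}=b^{j+1}\biggl[\frac1N\sum_{r\in R_k}\mathbf 1_{T_{j+1,r}}-\frac1b\mathbf 1_{T_{j,k}}\biggr]+b^{j+1}\biggl[\frac1b\mathbf 1_{T_{j,k+1}}-\frac1N\sum_{r\in R_k}\mathbf 1_{T_{j+1,r+1}}\biggr].
\]
Each bracket is supported on one tile of level $j$, has mean zero, and is constant on the children of this tile. Its values are nondecreasing along the family. By \eqref{sign}, $u_{j,k}$ is therefore a nonnegative combination of the functions $\psi_{j,k,i}$ and $\psi_{j,k+1,i}$. Moreover,
\begin{equation}\label{unorm}
\|u_{j,k}\|_2^2=2b^{j+1}(1/N-1/b)\le2b^{j+1}/N .
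\end{equation}

The quantity $(\mathcal R^iU_{j+i})(k)$ is the average of $U_{j+i}(r)$ over $N^i$ distinct indices $r$. No two of them are consecutive, because the sets $R_{k'}$ and $R_{k''}+1$ never meet. So the corresponding functions $u_{j+i,r}$ have disjoint supports. Functions of different levels are orthogonal. Since $b/N=b^\kappa\ge2$, we obtain
\[
\operatorname{Var}\hat F_{j,l}(k)\le\sigma^2\sum_{i=0}^{l-1}\frac{2b^{j+i+1}}{N^{i+1}}\le4\sigma^2b^{j+\kappa l}.
\]

\medskip\noindent\textbf{II. The remainder.} By Proposition \ref{p2}(c), for $k\in\mathcal G_j$,
\[
[\Delta_j(k)]_-\le b^j\int_{T_{j,k}}[f(t)-f(t+b^{-j})]_+\,dt .
\]
The tiles are disjoint, so the Jensen inequality yields $\|[\Delta_j]_-\|_{j,p}\le b^{-js}$. By \eqref{inner}, the sets $R_k$, $k\in\mathcal G_j$, are disjoint subsets of $\mathcal G_{j+1}$. The same inequality then gives $\|\mathcal Rx\|_{j,p}\le(b/N)^{1/p}\|x\|_{j+1,p}$. Hence, by \eqref{iter},
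\[
\|[\Delta_j]_-\|_{j,p}\le\|[F_{j,l}]_-\|_{j,p}+b^{\kappa l/p}b^{-(j+l)s}.
\]
It remains to prove that
\begin{equation}\label{chain}
d_p(f)\le(8b+1)\sum_{j\ge0}\|[\Delta_j]_-\|_{j,p}.
\end{equation}

\medskip\noindent\textbf{III. Chaining.} For $x\in(0,1)$, denote $x_j=\lfloor b^jx\rfloor$ and
\[
Q_j(x)=\sum_{k\in\mathcal G_j,\ |k-x_j|\le4b}[\Delta_j(k)]_-,\qquad Q=\sum_{j\ge0}Q_j .
\]
Then $\|Q\|_p$ is bounded by the right-hand side of \eqref{chain}, which is finite. Let $X$ be the set of Lebesgue points of $f$ at which $Q$ is finite. It has full measure. We claim that
\begin{equation}\label{pt}
f(x)-Q(x)\le f(y)+Q(y)\quad\text{for }x<y\text{ in }X .
\end{equation}

Let $j_*$ be the first level with $y_j-x_j\ge4$. This inequality persists for $j\ge j_*$, and $y_{j_*}-x_{j_*}<4b$. For $j\ge j_*$, put $A_j=x_j+2$ and $B_j=y_j-2$, so that $2\le A_j\le B_j\le b^j-3$. Summing the differences between $A_{j_*}$ and $B_{j_*}$, we get
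\[
m_{j_*}(A_{j_*})\le m_{j_*}(B_{j_*})+Q_{j_*}(x).
\]

By \eqref{range}, every child $r$ of $A_j$ and every child $r'$ of $B_j$ satisfy
\[
A_{j+1}\le r<x_{j+1}+4b,\qquad y_{j+1}-4b<r'\le B_{j+1}.
\]
By \eqref{inner}, all indices from $A_{j+1}$ to $r$ and from $r'$ to $B_{j+1}$ belong to $\mathcal G_{j+1}$. Summing the differences and averaging over the children, we obtain
\[
m_{j+1}(A_{j+1})\le m_j(A_j)+Q_{j+1}(x),\qquad m_j(B_j)\le m_{j+1}(B_{j+1})+Q_{j+1}(y).
\]
Thus $m_J(A_J)\le m_J(B_J)+Q(x)+Q(y)$ for all $J\ge j_*$. The tile $T_{J,A_J}$ has measure $b^{-J}$ and lies within $4b^{-J}$ of the Lebesgue point $x$, so $m_J(A_J)\to f(x)$. Likewise $m_J(B_J)\to f(y)$, and \eqref{pt} follows.

The function
\[
g(y)=\sup\{f(x)-Q(x):\ x\in X,\ x\le y\}
\]
is nondecreasing. By \eqref{pt}, it is finite on $(0,1)$ and $|f-g|\le Q$ on $X$. This proves \eqref{chain}.

\subsection{Proof of Theorem \ref{t5}}

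\textbf{I. The level.} For a standard Gaussian $\xi$ and $x>0$, we have $\mathbf P\{S(\xi)<x\}=(1+1/x)^{-1}$. The function $S$ is decreasing and the empirical coefficients are independent. So, on $\mathcal O_{b,N}$, the test \eqref{map} accepts with probability at least
\[
\prod_{j\ge0}(1+q\Pi_j/n_j)^{-n_j}\ge e^{-q}=1-\alpha .
\]
For \eqref{agg}, Proposition \ref{p3}(a) and the union bound show that the rejection probability is at most $\alpha\sum_{j\ge0}\sum_{l\ge1}2^{-j-l-1}=\alpha$.

\medskip\noindent\textbf{II. The power.} We use the following consequence of the Chebyshev inequality. If a variable with standard deviation at most $v$ exceeds $-t$ with probability greater than $\beta$, then its mean is at least $-t-v/\sqrt\beta$.

The test \eqref{map} rejects when some $\langle Y,\psi_{j,k,i}\rangle\le-\sigma t_j$, where $\Phi(-t_j)=[1+n_j/(q\Pi_j)]^{-1}$. Hence $t_j\le C\sqrt{j+1}$. Suppose that its type II error probability at $f$ exceeds $\beta$. Then all coefficients of level $j$ are at least $-C\sigma\sqrt{j+1}$.

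The function $u_{j,k}$ is a nonnegative combination of fewer than $2b$ basis functions. So \eqref{unorm} gives $U_j(k)\ge-C\sigma\sqrt{j+1}\,b^{j/2}$. Since $\mathcal R$ is an averaging operator,
\[
F_{j,l}(k)\ge-C\sigma\sqrt{j+l}\;b^{(j+l)/2}.
\]
Take $l_j$ from Lemma \ref{l1} with $\varepsilon=\bar\sigma$ and $u=1$. Then $\sigma\sqrt{j+l_j}\le C\bar\sigma$ whenever $l_j\ge1$, and \eqref{key} yields $d_p(f)\le C\mathcal E$. Here $\tau=2s'/(2s'+1)<\vartheta_*$, which proves (a).

Similarly, $z_{j,l}\le C\sqrt{j+l}$. If the type II error probability of \eqref{agg} at $f$ exceeds $\beta$, then
\[
F_{j,l}(k)\ge-C\sigma\sqrt{j+l}\;b^{(j+\kappa l)/2},\quad k\in\mathcal G_j .
\]
The condition $\kappa<\lambda_*$ implies $s'>0$ and $\vartheta(\kappa)>\vartheta_*$. Lemma \ref{l1} with $\varepsilon=\bar\sigma$ and $u=\kappa$, together with \eqref{key}, gives $d_p(f)\le C\bar\sigma^{\vartheta_*}$. This proves (b).

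\end{document}
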